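# A FINITE DESCENT ALGORITHM FOR FINDING LOCAL MINIMIZERS IN PIECEWISE LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares fitting of a maximum of minima of $q$ affine functions to $m$ observations in $\mathbb R^n$ is studied. Bagirov, Taheri and Asadi proved that the limit points of their difference of convex (DC) algorithm are critical if the initial level set is bounded. A deterministic algorithm is designed here which needs no boundedness, has polynomial time iterations, and stops after finitely many of them at an exact Clarke stationary point. For all inputs outside a null set, and for all outputs, this point is a local minimizer unless two different minima share an identical active piece. Neither exception can be removed unless NP = RP. For random inputs, the number of iterations at nondegenerate models is bounded by a polynomial in $m$ whose degree is independent of $n$ and $q$. For convex and concave models, nondegeneracy can be dropped at a cost of $O(1/m)$ in the risk.

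## 1. Introduction

The purpose of this paper is to compute exact local minimizers, rather than limits which are only critical, in regression by continuous piecewise linear functions.

In [3], Bagirov, Taheri and Asadi write the estimate as a max-min of affine functions and treat the risk as a DC function. Their main convergence result, Proposition 7, states that all limit points of their algorithm are critical, provided that the initial level set is bounded.

Stronger limit properties are available. Directional stationarity is reached in [19] and, for regression by a difference of two maxima, in [6]. In that model it is equivalent to local optimality [5]. Recent methods with this property are given in [7, 10, 18]. These guarantees are asymptotic, and the deterministic methods of [6, 19] solve a subproblem for every combination of nearly active pieces. The finite bounds of [16] concern approximate Goldstein stationarity. Those of [9, 15] concern statistical accuracy near a true model. Testing local optimality of a piecewise affine function is co-NP-hard in general [20].

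The closest work is that of Griewank and Walther [11, 12]. They obtain a polynomial optimality test, and finite convergence for piecewise linear objectives, by assuming that the active kinks are linearly independent. This assumption is generic when the defining functions may be perturbed freely [4]. For two-layer ReLU networks it follows from general position of the data [22]. In max-min regression only the data can be perturbed, several pieces may meet at one input, and the ties couple different pieces. We handle this coupling using a theorem of Whiteley [21] from scene analysis.

The main result, Proposition 5, gives finite termination with polynomial time iterations and an exact guarantee of local optimality. Proposition 6 extends it to the model of [6]. Propositions 8 and 9 bound the number of iterations by a fixed power of $m$, whereas enumeration gives $m^{O(nq)}$. To our knowledge these guarantees are new.

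Section 2 states the problem, and Section 3 derives optimality conditions. The algorithm is described in Section 4. Its complexity and the necessity of the assumptions are studied in Section 5. Final comments are given in Section 6.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $F'(\theta;u)$ is the directional derivative, and $\partial F$ is the Clarke subdifferential. Statements about polynomial time refer to rational data and a rational starting point.

## 2. Problem statement

Let $(a_i,b_i)\in\mathbb R^n\times\mathbb R$, $i\in I=\{1,\dots,m\}$, be the inputs and outputs. The set of *pieces* $P=\{1,\dots,q\}$ is partitioned into *groups* $S_1,\dots,S_K$ of sizes $M_1,\dots,M_K$. Put $d=n+1$, $N=qd$ and $\hat a_i=(a_i,1)$. For $\theta=(\theta_1,\dots,\theta_q)\in\mathbb R^N$ define
$$l_{ip}(\theta)=\langle\theta_p,\hat a_i\rangle,\qquad \varphi_i(\theta)=\max_{k=1,\dots,K}\ \min_{p\in S_k}l_{ip}(\theta),\qquad \Phi=(\varphi_1,\dots,\varphi_m).$$
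The regression problem of [3] is
$$\text{minimize } F(\theta)=\frac1m\sum_{i\in I}(\varphi_i(\theta)-b_i)^2\quad\text{subject to }\theta\in\mathbb R^N.\tag{1}$$

Let $F=F_1-F_2$ be any DC representation. Every local minimizer satisfies
$$\partial F_2(\theta)\subseteq\partial F_1(\theta).\tag{2}$$
In [3] this condition is regarded as difficult to verify and is relaxed to criticality:
$$\partial F_1(\theta)\cap\partial F_2(\theta)\ne\emptyset.\tag{3}$$

The hyperplanes $\{l_{ip}=l_{ip'}\}$, $i\in I$, $p<p'$, divide $\mathbb R^N$ into at most $(mq^2)^N$ open regions. Their closures are called *cells*. On a cell $C$ the map $\Phi$ is linear, so $F$ coincides there with a convex quadratic function $F_C$.

Given $\theta,u\in\mathbb R^N$, order the pieces at each input lexicographically by $(l_{ip}(\theta),l_{ip}(u),p)$. This is their strict order at $\theta+tu+t^2w$ for small $t>0$, where $w_p=(0,\dots,0,p)$. It therefore defines a cell $C(\theta,u)$, which contains $\theta+tu$ for all small $t\ge0$. Hence
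$$F'(\theta;u)=\langle\nabla F_{C(\theta,u)}(\theta),u\rangle.\tag{4}$$

**Remark 1.** Let $q\ge2$. The level set of $\theta^1$ is unbounded whenever $F(\theta^1)$ is at least the risk of linear regression. Indeed, one piece can represent the linear fit while the other intercepts tend to $\pm\infty$. Thus the boundedness assumption of [3] excludes many natural starting points.

## 3. Optimality conditions for the empirical $L_2$-risk function

We start with two known facts (compare [5]).

**Proposition 1.** *Let $W$ be a linear subspace of $\mathbb R^N$. A point $\theta$ is a local minimizer of $F$ on $\theta+W$ if and only if $F'(\theta;u)\ge0$ for all $u\in W$. For $W=\mathbb R^N$ this is equivalent to (2). Furthermore, if*
$$0\in\operatorname{conv}\{\nabla F_C(\theta):\ C\ni\theta\},\tag{5}$$
*then $0\in\partial F(\theta)$ and (3) holds.*

**Proof.** The cells containing $\theta$ cover a neighborhood of $\theta$. On each of them convexity gives $F(\theta+u)\ge F(\theta)+F'(\theta;u)$, which proves the first claim. The second follows because $F'(\theta;\cdot)$ is the difference of the support functions of $\partial F_1(\theta)$ and $\partial F_2(\theta)$. Finally, each $\nabla F_C(\theta)$ with $C\ni\theta$ is a limit of gradients of $F$. It therefore lies in the convex set $\partial F(\theta)\subseteq\partial F_1(\theta)-\partial F_2(\theta)$. □

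Fix $\theta$ and put $r_i=\varphi_i(\theta)-b_i$. A piece $p\in S_k$ is *active* at the input $i$ if
$$l_{ip}(\theta)=\min_{p'\in S_k}l_{ip'}(\theta)=\varphi_i(\theta).$$
Let $T_i$ be the set of these pieces. Two pieces $p\neq p'$ are *twins* if $\theta_p=\theta_{p'}$ and both are active at a common input. Set
$$W(\theta)=\{u\in\mathbb R^N:\ u_p=u_{p'}\text{ for all twins }p,p'\}.$$
If there are no twins, then $W(\theta)=\mathbb R^N$.

Let $\mathcal B_i$ be the partition of $T_i$ into classes of pieces with equal $\theta_p$. For $u\in W(\theta)$ and $B\in\mathcal B_i$, write $l_{iB}(u)$ for the common value of $l_{ip}(u)$, $p\in B$. Then
$$\varphi_i'(\theta;u)=\max_{k:\,S_k\cap T_i\ne\emptyset}\ \min_{p\in S_k\cap T_i}l_{ip}(u)=L_i\big((l_{iB}(u))_{B\in\mathcal B_i}\big),$$
where $L_i$ is a max-min of its arguments. In particular, $L_i$ is nondecreasing and positively homogeneous, and $L_i(y+c\mathbf 1)=L_i(y)+c$.

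**Definition 3.1.** The point $\theta$ is called *regular* if the linear map
$$A(u,z)=\big(l_{iB}(u)-z_i\big)_{i\in I,\,B\in\mathcal B_i},\qquad (u,z)\in W(\theta)\times\mathbb R^m,$$
is surjective.

This is a kink qualification in the spirit of [11]. At a regular point, take a basis of $\ker A$ and one preimage under $A$ of each coordinate vector. Let $D(\theta)$ consist of the $u$-components of these vectors and their negatives. This set has at most $2(N+m)$ elements and is found by Gaussian elimination.

**Proposition 2.** *A regular point $\theta$ is a local minimizer of $F$ on $\theta+W(\theta)$ if and only if $F'(\theta;u)\ge0$ for all $u\in D(\theta)$.*

**Proof.** Necessity is clear, so assume that the inequalities hold. For any $(u,z)$, with $y=A(u,z)$ and $y_i=(y_{iB})_B$, we have
$$\frac m2F'(\theta;u)=\sum_i r_iz_i+\sum_i r_iL_i(y_i).$$
The inequalities for the basis of $\ker A$ show that the linear form $\sum_i r_iz_i$ vanishes on $\ker A$. Hence it equals $-\sum_{i,B}\mu_{iB}y_{iB}$ for some numbers $\mu_{iB}$. Taking $u=0$ and $z=e_i$ gives $\sum_B\mu_{iB}=r_i$. Consequently
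$$\frac m2F'(\theta;u)=\sum_{i,B}\mu_{iB}\big(L_i(y_i)-y_{iB}\big).\tag{6}$$
The inequalities for the preimages of $\pm e_{iB}$ give
$$-r_iL_i(-e_B)\le\mu_{iB}\le r_iL_i(e_B),\tag{7}$$
where both $L_i(e_B)$ and $-L_i(-e_B)$ belong to $\{0,1\}$.

If $\mu_{iB}>0$, then (7) forces $L_i(e_B)=1$. With $c$ the smallest coordinate of $y_i$, monotonicity yields
$$L_i(y_i)\ge L_i\big(c\mathbf 1+(y_{iB}-c)e_B\big)=y_{iB}.$$
If $\mu_{iB}<0$, then (7) forces $L_i(-e_B)=-1$. With $c$ the largest coordinate of $y_i$, we get
$$L_i(y_i)\le L_i\big(c\mathbf 1-(c-y_{iB})e_B\big)=y_{iB}.$$
Thus every term of (6) is nonnegative, and Proposition 1 applies. □

Minimizers often lie on kinks, so it would not be enough to know that almost every $\theta$ is regular. We show that, for almost all inputs, every $\theta$ is regular.

For $J\subseteq I\times P$, denote its projections by $I(J)$ and $P(J)$. Call $J$ *sparse* if
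$$|J'|\le|I(J')|+d\,|P(J')|-d\quad\text{for all nonempty }J'\subseteq J.\tag{8}$$
Consider the following linear forms in $(\theta,z)\in\mathbb R^N\times\mathbb R^m$:
$$l_{ip}(\theta)-z_i,\qquad (i,p)\in J.\tag{9}$$
Whiteley's picture theorem [21] states: *if the coordinates of $a_1,\dots,a_m$ are algebraically independent over $\mathbb Q$, then the forms (9) are linearly independent if and only if $J$ is sparse.*

**Definition 3.2.** The inputs are called *generic* if the forms (9) are linearly independent for every sparse $J$.

By Whiteley's theorem, for each sparse $J$ some maximal minor of (9) is a nonzero polynomial in the inputs. The nongeneric inputs therefore lie in a proper algebraic subset of $\mathbb R^{mn}$, which has measure zero. The definition does not involve the outputs.

**Proposition 3.** *If the inputs are generic, then every $\theta\in\mathbb R^N$ is regular.*

**Proof.** Let $\pi(p)$ be the smallest index with $\theta_{\pi(p)}=\theta_p$, and let
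$$J=\{(i,\pi(p)):\ i\in I,\ p\in T_i\}.$$
The forms (9) vanish at $(\theta,\Phi(\theta))$, and the vectors $\theta_p$, $p\in P(J)$, are pairwise distinct.

Suppose that $J$ is not sparse. Take an inclusion-minimal nonempty $J'\subseteq J$ which violates the inequality in (8). Then $|P(J')|\ge2$, since equality holds when $|P(J')|=1$. Choose $J''\subset J'$ with exactly $|I(J')|+d|P(J')|-d$ elements. By minimality $J''$ is sparse, so its forms are independent.

In the variables $\theta_p$, $p\in P(J')$, and $z_i$, $i\in I(J')$, the common kernel of these forms thus has dimension $d$. It contains the $d$-dimensional space given by $\theta_p=v$, $z_i=\langle v,\hat a_i\rangle$, $v\in\mathbb R^d$, and so coincides with it. Hence all $\theta_p$, $p\in P(J')$, are equal, which is a contradiction.

Therefore $J$ is sparse, and the system $l_{ip}(u)-z_i=y_{ip}$, $(i,p)\in J$, is solvable for every $y$. The elements of $J$ correspond bijectively to the pairs $(i,B)$, $B\in\mathcal B_i$. Setting $u_p=u_{\pi(p)}$ for all $p$ gives $u\in W(\theta)$ with $A(u,z)=y$. □

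## 4. Numerical algorithm

The first algorithm combines the test of Proposition 2 with a search for a certificate of (5). The idea of either descending or certifying Clarke stationarity appears in the escape procedure of [14].

**Algorithm 1** Search for a descent direction at $\theta$.

1. (Test directions). If $\theta$ is regular, compute $D(\theta)$. If $F'(\theta;u)<0$ for some $u\in D(\theta)$, then STOP and return $u$.
2. (Cutting planes). Apply a cutting plane method to the system
$$\langle\nabla F_C(\theta),u\rangle\le-1\quad\text{for all cells }C\ni\theta.\tag{10}$$
At a trial point $u$ compute $g=\nabla F_{C(\theta,u)}(\theta)$. If $\langle g,u\rangle<0$, then STOP and return $u$. Otherwise use the cut $\langle g,\cdot\rangle\le-1$.
3. (Stopping criterion). If (10) is found to be infeasible, then STOP without a direction.

**Proposition 4.** *Algorithm 1 can be implemented so that it is finite for real data and takes polynomial time for rational data. Any returned $u$ satisfies $F'(\theta;u)<0$. If no direction is returned, then (5) holds. If in addition $\theta$ is regular, it is a local minimizer on $\theta+W(\theta)$.*

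**Proof.** The claim about $u$ follows from (4). Every cut belongs to (10) and is violated by the current trial point. For real data, take as the next trial point any solution of the cuts collected so far. No cut can then be repeated, so the process is finite.

For rational data we use [13, Theorem 6.4.1]. Given a separation oracle for a polyhedron and a bound on the encoding length of each defining inequality, the ellipsoid method finds a point of the polyhedron or proves it empty in oracle-polynomial time. Each inequality in (10) has polynomial length. Until Step 2 stops, it supplies valid answers of a separation oracle, each computed by sorting. A cut with $g=0$ proves infeasibility at once, and a solution of (10) is itself a descent direction.

By Gordan's alternative, infeasibility of (10) is equivalent to (5). The last claim follows from Proposition 2. □

**Algorithm 2** Finding local minimizers.

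1. (Initialization). Choose any $\theta^1\in\mathbb R^N$ and put $j:=1$.
2. (Separation of twins). Let $t$ be half of the smallest nonzero number $|l_{ip}(\theta^j)-l_{ip'}(\theta^j)|$, or $t=1$ if there is none. If adding $t$ or $-t$ to the intercept of some twin leaves $\Phi(\theta^j)$ unchanged, make this change and repeat Step 2.
3. (Search direction). Apply Algorithm 1 at $\theta^j$. If it returns no direction, then STOP with $\theta^*=\theta^j$. Otherwise let $u$ be the direction and put $C_j=C(\theta^j,u)$.
4. (Minimization over a cell). Let $\theta^{j+1}$ be the minimizer of $F$ on $C_j$ of least norm. Put $j:=j+1$ and return to Step 2.

We can now prove the main result.

**Proposition 5.** *Let the data, the numbers $K,M_1,\dots,M_K$ and the point $\theta^1$ be arbitrary.*

*(a) Algorithm 2 stops after at most $(mq^2)^N$ executions of Step 4. The final point satisfies $F(\theta^*)\le F(\theta^1)$ and $0\in\partial F(\theta^*)$. In particular, it is critical.*

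*(b) Each iteration takes time polynomial in $q$ and the encoding length of the data and $\theta^1$.*

*(c) If the inputs are generic, then $\theta^*$ is a local minimizer of $F$ on $\theta^*+W(\theta^*)$. Thus, if $\theta^*$ has no twins, it is a local minimizer of Problem (1) and satisfies (2).*

*(d) Any twins of $\theta^*$ lie in two different groups, each of size at least two. In particular, there are no twins if at most one $M_k$ exceeds one.*

**Proof.** A piece shifted in Step 2 ties with no other piece at any input, and later shifts in that step preserve this. Each piece is therefore shifted at most once per iteration. The value of $F$ does not change in Step 2.

The minimum in Step 4 is attained, since $\Phi(C_j)$ is a polyhedral cone and hence closed. As $u$ is a descent direction pointing into $C_j$,
$$\min_{C_j}F=F(\theta^{j+1})<F(\theta^j).$$
The numbers $\min_{C_j}F$ strictly decrease, so the cells $C_j$ are pairwise distinct. This bounds the number of steps. Propositions 1 and 4 complete the proof of (a), and Propositions 3 and 4 give (c).

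Step 4 consists of two convex quadratic programs. The first finds the optimal vector $\Phi$, and the second finds its preimage of least norm in $C_j$. Such programs can be solved exactly in polynomial time [17]. They are determined by the data and the orderings defining $C_j$, so encoding lengths do not accumulate over the iterations. Each shift in Step 2 at most doubles a common denominator of the numbers $l_{ip}(\theta^j)$. Together with Proposition 4, this gives (b).

Let $p,p'$ be twins. If they are in the same group, raising $p'$ leaves $\Phi$ unchanged. If $\{p\}$ is a group, lowering $p'$ leaves $\Phi$ unchanged. Neither situation survives Step 2, which proves (d). □

Continuous piecewise linear functions can also be written as differences of two maxima. In this representation, used in [5, 6], no exception for twins is needed.

**Proposition 6.** *Let $P$ be partitioned into $P_1$ and $P_2$, and replace $\varphi_i$ in (1) by $\max_{p\in P_1}l_{ip}-\max_{p\in P_2}l_{ip}$. Apply Step 1 of Algorithm 1 and Step 2 of Algorithm 2 to each maximum separately. Then (a) and (b) of Proposition 5 hold, and for generic inputs $\theta^*$ is always a local minimizer.*

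**Proof.** The map $\Phi$ is still linear on cells, so Proposition 1 and the proofs of (a) and (b) are unchanged. The derivative $F'(\theta;u)$ is a sum of two functions of disjoint sets of variables. Each has the form treated in Proposition 2, with coefficients $r_i$ and $-r_i$ respectively, and that proof works for arbitrary real coefficients. After Step 2 neither maximum has twins. Proposition 3 applies to each maximum, so both functions are nonnegative at termination. □

**Remark 2.** Regularity and the absence of twins can be checked at $\theta^*$, so local optimality can be certified without knowing that the inputs are generic. If either check fails, one can search all cells containing $\theta^*$ for a descent direction by linear programming, and resume if one is found. This gives finite termination at a local minimizer for all data, but the extra search need not take polynomial time.

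**Remark 3.** Proposition 4 is consistent with the NP-hardness of testing Clarke stationarity [20], because Algorithm 1 may return a descent direction at a Clarke stationary point.

## 5. Complexity results

In Subsections 5.1 and 5.2 we assume that $\|\hat a_i\|\le R$ for all $i$.

### 5.1. Dependence on the number of observations

As in the smoothed analysis of $k$-means [2], we use the fact that few random points lie near any one hyperplane.

**Definition 5.1.** The inputs are *$(s,\rho)$-spread* if, for every unit vector $v\in\mathbb R^d$, fewer than $s$ indices satisfy $|\langle v,\hat a_i\rangle|\le\rho$. They are *$\kappa$-random*, $\kappa\ge1$, if they are independent, absolutely continuous, and $\langle w,a_i\rangle$ has density at most $\kappa$ for every unit $w\in\mathbb R^n$.

Inputs drawn uniformly from a cube, as in the experiments of [3], are of this type. So are arbitrary bounded inputs perturbed by independent uniform noise.

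**Proposition 7.** *Let $0<\rho\le1/4$ and let $s\ge1$ be an integer. The probability that $\kappa$-random inputs are not $(s,\rho)$-spread is at most*
$$(3R/\rho)^d\,(16eR\kappa\rho m/s)^s.\tag{11}$$
*In particular, for $\eta\in(0,1)$ they are $(2d,\rho)$-spread with probability at least $1-\eta$ when*
$$\rho=\eta/(400R^3\kappa^2m^2).\tag{12}$$

**Proof.** Fix a unit vector $v=(w,v_0)$. If $\|w\|<1/(4R)$, then $|\langle v,\hat a_i\rangle|>1/2$. Otherwise $\langle v,\hat a_i\rangle$ has density at most $4R\kappa$. In both cases $|\langle v,\hat a_i\rangle|\le2\rho$ has probability at most $16R\kappa\rho$.

The unit sphere has a $(\rho/R)$-net with at most $(3R/\rho)^d$ points. If the inputs are not spread, some net point satisfies the last inequality for $s$ indices. A union bound with $\binom ms\le(em/s)^s$ gives (11). For $s=2d\ge4$, the bound (11) is at most $(363R^3\kappa^2m^2\rho)^d$. □

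**Definition 5.2.** A point $\theta$ is *$\gamma$-nondegenerate*, $\gamma>0$, if $\|\theta_p-\theta_{p'}\|\ge\gamma$ for all $p\ne p'$ and every piece is active at $2N$ or more inputs.

For $q\ge2$, let $F_-$ be the minimum of
$$\frac1m\sum_{i\in I'}\ \min_{1\le p\le q-1}\big(l_{ip}(\theta)-b_i\big)^2$$
over all $\theta$ and all $I'\subseteq I$ with $|I\setminus I'|<2N$. This is the trimmed risk of clusterwise regression with one piece fewer. Put $Z=\lfloor(eq)^N\rfloor+1$.

**Proposition 8.** *Let the inputs be $(2d,\rho)$-spread, $0<\rho<1$. For all outputs and starting points, the number of $\gamma$-nondegenerate points examined in Step 3 of Algorithm 2 is at most*
$$Z+\frac{4R^2mZ^2F(\theta^1)}{\gamma^2\rho^4}.\tag{13}$$
*If, in addition, the inputs are generic and $\sqrt{F(\theta^1)}+\gamma R<\sqrt{F_-}$, then Algorithm 2 stops at a local minimizer of Problem (1) within this number of iterations.*

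**Proof.** Let $\theta^j$ be $\gamma$-nondegenerate. Put $\omega=\rho\gamma/(2R)$ and
$$U=\{\theta:\ \|\theta_p-\theta^j_p\|\le\omega\text{ for all }p\}.$$
The pieces are pairwise distinct throughout $U$.

Call the hyperplane $\{l_{ip}=l_{ip'}\}$ *near* if $|l_{ip}(\theta^j)-l_{ip'}(\theta^j)|\le\rho\gamma$. Only near hyperplanes meet $U$. There are fewer than $2d$ of them for each pair $p,p'$, and hence at most $qN$ in total. The number of cells meeting the interior of $U$ is therefore at most
$$\sum_{k=0}^N\binom{qN}{k}\le(eq)^N<Z.\tag{14}$$

For each $p$ there are at least $2N-2d(q-1)=2d$ inputs at which $p$ is active and is involved in no near hyperplane. At these inputs all comparisons of $p$ with other pieces are strict and constant on $U$, so $\varphi_i=l_{ip}$ on $U$. The spread property gives
$$\|\Phi(\theta)-\Phi(\theta^j)\|\ge\rho\max_p\|\theta_p-\theta_p^j\|,\qquad\theta\in U.\tag{15}$$

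We claim that if $Z$ further steps are made, they decrease $F$ by at least
$$\Delta=\frac{\rho^2\omega^2}{mZ}.$$
Suppose not. The vector $\Phi(\theta^{k+1})$ is the projection of $(b_1,\dots,b_m)$ onto the convex set $\Phi(C_k)$, which contains $\Phi(\theta^k)$. Hence
$$\|\Phi(\theta^{k+1})-\Phi(\theta^k)\|^2\le m\big(F(\theta^k)-F(\theta^{k+1})\big).$$
By the Cauchy–Schwarz inequality, the sum of these $Z$ distances is less than $\rho\omega$.

Follow the segments from $\theta^k$ to the point found in Step 4, for $k=j,\dots,j+Z-1$. The map $\Phi$ is linear on each segment. While the path stays in $U$, Step 2 changes nothing, so consecutive segments join. By (15) the path cannot reach the boundary of $U$. Thus $Z$ distinct cells meet the interior of $U$, contrary to (14). This proves the claim.

Now cover the nondegenerate iterates greedily by disjoint blocks of $Z$ consecutive indices, each starting at such an iterate. Every block except possibly the last decreases $F$ by at least $\Delta$. Since $F\ge0$, there are at most $1+F(\theta^1)/\Delta$ blocks, which gives (13).

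It remains to prove the last statement. If some piece is active at fewer than $2N$ inputs, omitting that piece and those inputs gives $F_-\le F(\theta)$. If $\|\theta_p-\theta_{p'}\|<\gamma$, every fitted value is within $\gamma R$ of the value of a piece other than $p$, so $\sqrt{F_-}\le\sqrt{F(\theta)}+\gamma R$. Under the additional assumption all iterates are therefore nondegenerate. In particular $\theta^*$ has no twins, and Proposition 5(c) applies. □

With $\rho$ from (12) and the other parameters fixed, the bound (13) is $O(m^9)$.

### 5.2. Convex and concave models

Let $M_1=\dots=M_K=1$. The case $K=1$ reduces to this one by a change of sign. After a common rescaling of the outputs and $\theta^1$, we may assume that
$$|b_i|\le1\quad(i\in I),\qquad F(\theta^1)\le1.\tag{16}$$
Put $\gamma=1/(mR)$ and $E=2^{21}q^5dR^4\kappa^2$. Below, $q$ and $N$ keep their initial values.

**Algorithm 3** Finding local minimizers with pruning.

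1. (Descent). Run Algorithm 2 from the current point.
2. (Pruning). Before each call of Algorithm 1, look for a piece which is active at fewer than $2N$ inputs, or is at distance less than $\gamma$ from another piece. If there is one, delete it and return to Step 1.
3. (Output). When Algorithm 2 stops, restore the deleted pieces as constants smaller than all fitted values.

**Proposition 9.** *Let the inputs be $\kappa$-random, $m\ge E$ and $\eta\in(0,1)$. With probability at least $1-\eta-e^{-m/(4q)}$, the following holds simultaneously for all outputs and starting points satisfying (16). Algorithm 3 stops after*
$$O\big(q\,(eq)^{2N}R^{16}\kappa^8\eta^{-4}\,m^{11}\big)$$
*iterations at an exact local minimizer $\theta^*$ of Problem (1), and $F(\theta^*)\le F(\theta^1)+E/m$. The implied constant is absolute.*

**Proof.** Let $s=\lceil m/(2q)\rceil$ and $\rho_0=1/(256qR\kappa)$. By (11), the inputs fail to be $(s,\rho_0)$-spread with probability at most
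$$(768qR^2\kappa)^d(e/8)^s\le e^{-m/(4q)},$$
where we used $e^2<8$ and $m\ge E$. With the stated probability the inputs are thus generic, $(s,\rho_0)$-spread, and $(2d,\rho)$-spread with $\rho$ from (12).

We show that a deletion made at a point with $F\le2$ increases $F$ by at most $E/(qm)$. If the deleted piece is within $\gamma$ of another one, every fitted value changes by at most $1/m$. Then $F$ increases by at most $4/m$.

Suppose instead that the deleted piece is active at fewer than $2N$ inputs. Some piece $h$ is active at $m/q\ge2N$ or more inputs, so it is not the deleted one. Since $\frac1m\sum_i\varphi_i^2\le(1+\sqrt2)^2<6$, at most $m/(2q)$ inputs have $\varphi_i^2>12q$. Hence $|l_{ih}(\theta)|\le\sqrt{12q}$ for at least $s$ indices, and the spread property gives $\|\theta_h\|\le\sqrt{12q}/\rho_0$. It follows that
$$(l_{ih}(\theta)-b_i)^2\le16qR^2/\rho_0^2\qquad\text{for all }i.$$
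The deletion changes fewer than $2N$ fitted values, and each new value lies between $l_{ih}(\theta)$ and the old one. Therefore $F$ increases by at most $32NqR^2/(\rho_0^2m)=E/(qm)$.

There are fewer than $q$ deletions. By induction, $F\le F(\theta^1)+E/m\le2$ throughout.

In each of the at most $q$ runs, Algorithm 1 is called only at points which are $\gamma$-nondegenerate for the current model. By (13), the total number of calls is at most $9qR^4m^3Z^2/\rho^4$, which is the stated bound. By Proposition 5(c) and (d), the last run stops at a local minimizer of the reduced model. The restored pieces are inactive in a neighborhood of $\theta^*$, so $\theta^*$ is a local minimizer of (1). □

**Remark 4.** Let $F^*_{q-1}$ be the optimal risk with $q-1$ pieces. If $F(\theta^1)<F^*_{q-1}-E/m$, no deletion can occur. Then Algorithm 2 itself meets the bound of Proposition 9, with no increase of the risk. The boundedness assumption of [3] already implies $F(\theta^1)<F^*_{q-1}$, since otherwise the level set contains a model with an inactive piece which can be lowered indefinitely. For $m<E$, Proposition 5 gives the bound $(Eq^2)^N$, which does not involve $m$.

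### 5.3. Necessity of the assumptions

We show that both restrictions in Proposition 5(c) are needed. Related hardness results for other objective functions are given in [1, 20].

**Proposition 10.** *Consider the task of finding a local minimizer of Problem (1) whose value does not exceed that of a given point $\theta^1$.*

*(a) For $K=2$, $M_1=M_2=1$ and arbitrary inputs, this task is NP-hard.*

*(b) For $K=2$, $M_1=M_2=2$ and generic inputs, it is NP-hard under randomized reductions.*

*In both cases it remains hard if any point with $F<F(\theta^1)$ is also accepted as an answer.*

**Proof.** It is NP-hard to decide whether a graph $(V,\mathcal E)$ has a cut with at least $k$ edges, where $1\le k\le|\mathcal E|$ [8]. For $x=(x_0,(x_v)_{v\in V})\in\mathbb R^\nu$, $\nu=|V|+1$, define
$$H(x)=(2k-1)|x_0|+|\mathcal E|\sum_{v\in V}\big(|x_v-x_0|+|x_v+x_0|-2|x_0|\big)-\sum_{vw\in\mathcal E}|x_v-x_w|.$$
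If the cut exists, then $H\le-1$ at a vector of signs.

Suppose it does not exist, and put $X=\sum_v\max(|x_v|-|x_0|,0)$. The middle term equals $2|\mathcal E|X$. Clipping the $x_v$ to $[-|x_0|,|x_0|]$ changes the last sum by at most $|\mathcal E|X$. After clipping, this sum is at most $(2k-2)|x_0|$ by convexity. Thus $H(x)\ge|x_0|+X\ge\|x\|_\infty$.

None of the linear forms in $H$ vanishes at $(1,2,\dots,\nu)$. After an invertible rational linear substitution and a rescaling of the terms, we may therefore write
$$H(x)=\sum_jc_j\,|\langle x,(\alpha_j,1)\rangle|,\qquad\alpha_j\in\mathbb Q^{\nu-1}.$$
A further substitution translates all $\alpha_j$, so we may assume that their coordinates are at least 2. Because of the margins above, the alternative "$H$ takes a negative value" or "$H\ge0$" is unaffected by perturbations of the $\alpha_j$ smaller than a computable number of polynomial encoding length.

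*The inputs.* Let $\xi_1,\xi_2$ denote the first two coordinates of an input.

In case (a), put $n=\nu$ and let pieces 1 and 2 of $\theta^1$ be $\xi_1$ and $-\xi_1$. Take the *special inputs* $a_j=(0,\alpha_j)$ and two centers with $\xi_1=4$ and $\xi_1=-4$.

In case (b), put $n=\nu-1$, $S_1=\{1,3\}$ and $S_2=\{2,4\}$. Let pieces $1,2,3,4$ of $\theta^1$ be $0,0,\xi_1,\xi_2$. Take the special inputs $a_j=\alpha_j$ and four centers with
$$(\xi_1,\xi_2)=(4,-4),\ (-4,4),\ (-4,-8),\ (-8,-4).$$

In both cases the other coordinates of the centers are zero. Form *cluster* $p$ by adding to the $p$-th center the $4d$ points $(t,t^2,\dots,t^n)$, $t=1/(8d),2/(8d),\dots,1/2$. At $\theta^1$, piece $p$ is the only active piece on cluster $p$, and exactly pieces 1 and 2 are active at the special inputs. Any $d$ vectors $\hat a_i$ from one cluster form a matrix with least singular value at least some computable $\sigma>0$ of polynomial encoding length.

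In case (b), now perturb all input coordinates independently, uniformly on a grid of $2^L$ values. Choose the range of the grid so small that the preceding properties persist, with $\sigma$ halved. Genericity is ensured by the nonvanishing of at most $2^{mq}$ nonzero polynomials of degree at most $mq$. By the Schwartz–Zippel lemma, a polynomial $L$ gives generic inputs with probability at least $3/4$.

*Approximate fits are close to $\theta^1$.* Suppose that $\|\Phi(\theta)-\Phi(\theta^1)\|\le\tau$, with $\tau$ small. On cluster $p$ some piece of $\theta$ is active at $d$ inputs, and is therefore within $\sqrt d\,\tau/\sigma$ of $\theta^1_p$. In case (a) this identifies both pieces.

In case (b), the group containing a piece close to $\xi_1$ is too low to be active on clusters 2 and 4. The other group thus consists of pieces close to $0$ and $\xi_2$. That group is too low on cluster 1, so the remaining piece of the first group is close to $0$. In both cases, after a relabeling which preserves $F$, we have $\|\theta_p-\theta_p^1\|\le\sqrt d\,\tau/\sigma$ for all $p$.

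*The outputs.* Put $b_i=\varphi_i(\theta^1)-\varepsilon c_i$, where the $c_j$ at the special inputs are the coefficients of $H$. On each of clusters 1 and 2, solve the linear system
$$\sum_{i\in\text{cluster}}c_i\hat a_i=-\frac12\sum_{j\text{ special}}c_j\hat a_j.$$
Put $c_i=0$ elsewhere. The identity $2\max(y,y')=y+y'+|y-y'|$ shows that
$$m\big(F(\theta^1+u)-F(\theta^1)\big)=\varepsilon H(u_1-u_2)+Q(u),\qquad Q(u)=\sum_i\varphi_i'(\theta^1;u)^2,\tag{17}$$
whenever all $|l_{ip}(u)|<1/4$. In case (a), $H$ is applied to the last $\nu$ coordinates. The function $Q$ is positively homogeneous of degree two, and the clusters ensure that $Q(u)>0$ for $u\ne0$.

If $F(\theta)\le F(\theta^1)$, then $\|\Phi(\theta)-\Phi(\theta^1)\|\le2\varepsilon\|c\|$. Hence we can choose $\varepsilon>0$ of polynomial encoding length so that, up to relabeling, the whole level set lies in the open set where (17) holds.

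*Conclusion.* If there is no cut of size at least $k$, then $H\ge0$ and $\theta^1$ is a global minimizer. If there is one, (17) shows that $\theta^1$ is not a local minimizer. At any other local minimizer $\theta^1+u$ in the level set, differentiation along the ray through $u$ gives $\varepsilon H(u_1-u_2)+2Q(u)=0$. Its value is then $F(\theta^1)-Q(u)/m<F(\theta^1)$. Thus an acceptable answer has value below $F(\theta^1)$ exactly when the cut exists. □

Consequently, unless NP = RP, in neither setting is there a polynomial time iteration which always either decreases $F$ or stops at a local minimizer of no greater value.

## 6. Conclusions

For piecewise linear regression, convergence of subsequences to critical points has been replaced by finite termination, with polynomial time iterations and no assumption on level sets. The final point is always Clarke stationary. For generic inputs it is a local minimizer, except that identical active pieces in different minima are required to move together. Both qualifications are unavoidable for algorithms of this kind unless NP = RP.

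For random inputs, the iteration bounds are polynomial in the sample size, with a degree independent of the model. They remain exponential in the number of parameters. For general max-min models they cover only the nondegenerate iterates, and we do not know whether this restriction can be removed, as it was for convex and concave models. The results use the structure of Problem (1) and are not claimed for arbitrary DC functions.

## REFERENCES

[1] A. A. Ahmadi and J. Zhang, On the complexity of finding a local minimizer of a quadratic function over a polytope, arXiv:2008.05558.

[2] D. Arthur, B. Manthey and H. Röglin, Smoothed analysis of the $k$-means method, *Journal of the ACM*, 58 (2011), Article 19.

[3] A. Bagirov, S. Taheri and S. Asadi, A difference of convex optimization algorithm for piecewise linear regression, *Journal of Industrial and Management Optimization*, 15 (2019), 909–932.

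[4] L. Baumgärtner, F. Bethke, G. Shyshkanova and A. Walther, How stringent is the linear independence kink qualification in abs-smooth optimization?, arXiv:2412.09175.

[5] Y. Cui and J.-S. Pang, On the finite number of directional stationary values of piecewise programs, arXiv:1803.00190.

[6] Y. Cui, J.-S. Pang and B. Sen, Composite difference-max programs for modern statistical estimation problems, *SIAM Journal on Optimization*, 28 (2018), 3344–3374.

[7] Z. Feng and Y. Yuan, A perturbed DCA for computing d-stationary points of nonsmooth DC programs, arXiv:2601.02084.

[8] M. R. Garey, D. S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, *Theoretical Computer Science*, 1 (1976), 237–267.

[9] A. Ghosh, A. Pananjady, A. Guntuboyina and K. Ramchandran, Max-affine regression: Provable, tractable, and near-optimal statistical estimation, arXiv:1906.09255.

[10] D. Greenstein and N. Hallak, Achieving directional-stationarity from a single random direction step, arXiv:2605.22045.

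[11] A. Griewank and A. Walther, First- and second-order optimality conditions for piecewise smooth objective functions, *Optimization Methods and Software*, 31 (2016), 904–930.

[12] A. Griewank and A. Walther, Finite convergence of an active signature method to local minima of piecewise linear functions, *Optimization Methods and Software*, 34 (2019), 1035–1055.

[13] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin, 1988.

[14] K. Joki, A. M. Bagirov, N. Karmitsa, M. M. Mäkelä and S. Taheri, Double bundle method for finding Clarke stationary points in nonsmooth DC programming, *SIAM Journal on Optimization*, 28 (2018), 1892–1919.

[15] H. Kanj and K. Lee, Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions, arXiv:2605.06959.

[16] S. Kong and A. S. Lewis, The cost of nonconvexity in deterministic nonsmooth optimization, arXiv:2210.00652.

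[17] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Computational Mathematics and Mathematical Physics*, 20 (1980), 223–228.

[18] H. A. Le Thi, V. N. Huynh and T. Pham Dinh, Finding directional stationary points of DC programs, arXiv:2605.15838.

[19] J.-S. Pang, M. Razaviyayn and A. Alvarado, Computing B-stationary points of nonsmooth DC programs, *Mathematics of Operations Research*, 42 (2017), 95–118.

[20] L. Tian and A. M.-C. So, Testing approximate stationarity concepts for piecewise affine functions, arXiv:2501.03224.

[21] W. Whiteley, A matroid on hypergraphs, with applications in scene analysis and geometry, *Discrete & Computational Geometry*, 4 (1989), 75–95.

[22] C. Yun, S. Sra and A. Jadbabaie, Efficiently testing local optimality and escaping saddles for ReLU networks, arXiv:1809.10858.
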